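# Exact Exponents for Mixture Density Estimation with the Gaussian Kernel Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mixture closest to a sample in kernel distance converges at rate $n^{-1/2}$ in that distance. We ask how accurate it is as a density. For mixtures of unit-variance Gaussians on the line and a Gaussian kernel of variance $2s$, we show that its worst-case squared $L^2$ risk is $n^{-1/(1+s)+o(1)}$, even for the best number of components. Every fixed bandwidth therefore loses a power of $n$ against the minimax rate. Along an explicit family of light-tailed targets, the exponent of the $L^1$ error tends to $1/(2+2s)$, and that of the Kullback-Leibler (KL) error tends to $1/\max\{2,1+s\}$. We also show that a fraction $\varepsilon$ of arbitrarily distant outliers, added to a wide Gaussian, causes an $L^1$ bias of nearly $\varepsilon^{1/(1+s)}$. The lower bounds hold for the exact minimizer and are proved by continuing its optimality conditions into the complex plane.**

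## I. Introduction

Let $S=\{X_i\}_{i=1}^n$ be an i.i.d. sample from a density $f$ on $\mathbb R$, with empirical measure $\mathbb P_n$. We identify densities with measures and write $\varphi_a$ for the centered Gaussian density of variance $a$. The Gaussian location mixtures form the class
$$\mathcal G:=\{G*\varphi_1: G\text{ is a probability measure on }\mathbb R\},$$
and $\mathcal G_k\subset\mathcal G$ consists of those for which $G$ is supported on at most $k$ points.

A bounded kernel $K$ embeds probability measures into a reproducing kernel Hilbert space (RKHS). The distance $\gamma_K$ between two embeddings is called the kernel distance, or maximum mean discrepancy. Sriperumbudur [1] studied the M-estimator
$$g_{\rm emp}:=\arg\min_{g\in\mathcal G_k}\gamma_K(\mathbb P_n,g).$$
(If the minimum is not attained, take any $1/n$-minimizer.) For $f\in\mathcal G$, Theorem 3 of [1] gives, with probability at least $1-\delta$,
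$$\gamma_K(f,g_{\rm emp})\le C\sqrt{\frac{\log(2/\delta)}{n}}+\frac{C}{\sqrt k},\tag{1}$$
where $C$ depends only on $K$.

The earlier bounds for likelihood methods [2], [3] concern the KL divergence $D$ and have estimation error at best $n^{-1/2}$. A footnote in [1] compares the two kinds of bound by treating $\gamma_K$ like $\sqrt D$, so that (1) corresponds to a KL rate of $n^{-1}$. This raises a question: *at what rate does $g_{\rm emp}$ itself converge in KL divergence, $L^1$ or $L^2$?*

The benchmarks are nearly parametric. The minimax squared $L^2$ risk over $\mathcal G$ is of order $\sqrt{\log n}/n$ [4]. For mixing measures with exponential tails, the nonparametric maximum likelihood estimator (MLE) has Hellinger error $n^{-1/2}$ up to logarithms [5].

Later work on minimum kernel distance estimators has established asymptotic normality in parametric models [6] and robustness [6], [7]. In particular, a fraction $\varepsilon$ of outliers adds only $O(\varepsilon)$ to the error in $\gamma_K$ [7, Corollary 3.4]. Closest to our question, Gerber et al. [8] showed that minimizing the *energy* distance over Gaussian mixtures with bounded means is nearly optimal in total variation. Their proof rests on an inequality between the two distances. Sharp inequalities between total variation and Hellinger distance on the same class appear in [9].

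Such inequalities give only upper bounds for an estimator. Even a sharp one shows just that some mixture near $f$ in $\gamma_K$ is inaccurate, and the minimizer need not be that mixture. Minimax lower bounds cannot detect a polynomial loss either, since better estimators exist. We know of no earlier lower bound for $g_{\rm emp}$ in this model beyond the minimax one.

We answer the question for the Gaussian kernel $K(x,y)=\varphi_{2s}(x-y)$, with any fixed $s>0$. We prove that
$$\inf_{k\ge1}\ \sup_{f\in\mathcal G}\ \mathbb E\|g_{\rm emp}-f\|_2^2=n^{-1/(1+s)+o(1)}.\tag{2}$$
The loss occurs at fixed targets with exponential tails, with probability tending to one, and for these targets we also bound the $L^1$ and KL errors from both sides. Section II studies the projection of a measure onto $\mathcal G$ and proves a deterministic lower bound. Section III applies it to samples and to outliers.

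## II. RKHS Projection onto Gaussian Mixtures

Put $v:=1+s$ and $\hat h(t):=\int h(x)e^{-itx}dx$. For our kernel,
$$\gamma_K(\mathbb P,\mathbb Q)=\|(\mathbb P-\mathbb Q)*\varphi_s\|_2 .$$
We write $H^2(f,g):=\int(\sqrt f-\sqrt g)^2$, so that $\frac14\|f-g\|_1^2\le H^2(f,g)\le D(f\|g)$.

For a parameter $\varepsilon\to0$, set $T:=\sqrt{2\log(1/\varepsilon)}$. We write $A\preceq B$ if $A\le\varepsilon^{-o(1)}B$. We write $A\ll B$ if $A\le\varepsilon^\eta B$ for some $\eta>0$ and all small $\varepsilon$. For functions, both relations are uniform over the stated range. The positive constants $C$ and $\eta$ may change between lines and never depend on $\varepsilon$ or $n$.

*Definition 1 (Projection):* The projection of a probability measure $\mathbb P$ is the minimizer $g_{\mathbb P}=G_{\mathbb P}*\varphi_1$ of $\gamma_K(\mathbb P,\cdot)$ over $\mathcal G$. Its residual and gradient function are
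$$r:=(g_{\mathbb P}-\mathbb P)*\varphi_s,\qquad q:=r*\varphi_v=G_{\mathbb P}*\varphi_{2v}-\mathbb P*\varphi_{v+s}.$$

The first lemma gives optimality conditions, modeled on Lindsay's for the MLE [10], and a lower bound on their Lagrange multiplier. For the latter, define
$$u_0(x):=(1-\cos2\pi x)\varphi_{4v}(x),\qquad\hat\mu(t):=\hat u_0(t)e^{vt^2},\qquad\psi:=\mu*\varphi_{v+s}.$$
The real functions $\mu$ and $\psi$ are finite sums of modulated Gaussians, so they are bounded by $Ce^{-\eta x^2}$. Moreover, $\psi*\varphi_1=\mu*\varphi_{2v}=u_0$ is nonnegative and vanishes on $\mathbb Z$.

*Lemma 2:* The projection exists and is unique. If $\mathbb P\notin\mathcal G$, there is $c>0$ such that $u:=c+q$ satisfies
$$u\ge0\ \text{ on }\mathbb R,\qquad u=u'=0\ \text{ on }\operatorname{supp}G_{\mathbb P}.\tag{3}$$
For every $M\in\mathbb R$ and every set $A$ of finite Lebesgue measure $|A|$,
$$-\int\psi(x+M)\,d\mathbb P(x)\le2\|\mu\|_\infty\Big(c|A|+\int_{A^c}\mathbb P*\varphi_{v+s}\Big).\tag{4}$$

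*Proof:* Minimize first over sub-probability mixing measures. They form a vaguely compact set, on which $G\mapsto G*\varphi_v$ is injective and continuous into the weak topology of $L^2$. A minimizer $G_{\mathbb P}$ therefore exists, and it is unique by strict convexity.

Put $c:=-\int q\,dG_{\mathbb P}$. First-order optimality gives $\int q\,dG\ge-c$ for every sub-probability $G$, so $c\ge0$ and $q\ge-c$. If $c=0$, then $q\ge0$ and $\int q=G_{\mathbb P}(\mathbb R)-1\le0$. Hence $q=0$ and $\mathbb P=g_{\mathbb P}\in\mathcal G$. If $c>0$, then
$$0\le\int u\,dG_{\mathbb P}=c\,(G_{\mathbb P}(\mathbb R)-1)\le0,$$
which gives $G_{\mathbb P}(\mathbb R)=1$ and (3).

For (4), note that
$$\int q(x)\mu(x+M)\,dx=\int u_0(\cdot+M)\,dG_{\mathbb P}-\int\psi(\cdot+M)\,d\mathbb P.$$
Thus the left side of (4) is at most $\|\mu\|_\infty\|q\|_1$. Since $\int q=0$, we have $\|q\|_1=2\int q_-\le2\int\min\{c,\mathbb P*\varphi_{v+s}\}$. ∎

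Our targets will be $f_\tau:=G_\tau*\varphi_1$ for $\tau>0$, where
$$G_\tau:=\tfrac12\varphi_{\tau^2}+\tfrac12\sum_{j\ge1}2^{-j}\delta_{-j}.$$
With $\vartheta:=\tau/(1+\tau)$, define
$$\alpha_\tau:=\frac1v+\frac{s}{v+\tau^2},\qquad\beta_\tau:=\vartheta\min\Big\{1,\frac{1+\vartheta}{v}\Big\}.$$
Note that $\alpha_\tau<1$ for every $\tau$. As $\tau\to\infty$, we have $\alpha_\tau\to1/v$ and $\beta_\tau\to\min\{1,2/v\}$.

The next lemma supplies the upper bounds. Its first two parts follow from standard truncation arguments (compare [8]).

*Lemma 3:* Let $f,g\in\mathcal G$.

(i) $\|f-g\|_2\le C\gamma_K(f,g)^{1/v}$, where $C$ depends only on $s$.

(ii) If $f(x)\le Ce^{-\eta|x|}$, then $\|f-g\|_1\le CT\|f-g\|_2+\varepsilon$ for all small $\varepsilon$.

(iii) If $\gamma_K(f_\tau,g)\le\varepsilon$, then $D(f_\tau\|g)\preceq\varepsilon^{\beta_\tau}$.

*Proof:* Write $f-g=\Delta*\varphi_1$ and suppose $\gamma_K(f,g)\le\varepsilon\le1/2$. Then $|\hat\Delta|\le2$ and $\int|\hat\Delta|^2e^{-vt^2}dt\le2\pi\varepsilon^2$. Use the first bound for $|t|>T/\sqrt v$ and the second elsewhere. Plancherel's theorem gives $\|f-g\|_2\le C\varepsilon^{1/v}$, which proves (i) because $\mathcal G$ is bounded in $L^2$. Fourier inversion and the Cauchy-Schwarz inequality give
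$$\|\Delta*\varphi_a\|_\infty\le CT\varepsilon^{\min\{1,a/v\}}\tag{5}$$
for $1\le a\le v$. The left side is nonincreasing in $a$, so (5) holds for all $a\ge1$.

For (ii), split $\|f-g\|_1=2\int(f-g)_+$ at $|x|=CT^2$.

For (iii), take $f=f_\tau$ and let $\omega$ be the right side of (5) at $a=1+\vartheta$. Completing the square gives
$$\varphi_1(x-\theta)\varphi_\tau(x-x_0)=\varphi_{1+\tau}(x_0-\theta)\,\varphi_\vartheta\big(x-\vartheta\theta-(1-\vartheta)x_0\big).$$
Integrating against $(f-g)(x)\,dx\,d\Delta(\theta)$ and using (5) twice, we get
$$(f-g)^2*\varphi_\tau\le\omega\,(f+g)*\varphi_\tau\le\omega\,(2f*\varphi_\tau+\omega).$$
For fixed $a\ge1$, the function $G_\tau*\varphi_a$ is of order $2^x$ on $x\le0$ and of order $e^{-x^2/(2a+2\tau^2)}$ on $x\ge0$. Since $(1+\tau^2)/(1+\tau+\tau^2)>\vartheta$, on any unit interval $I$ we have $f*\varphi_\tau\le Cf_I^\vartheta$, where $f_I:=\min_If$. Also,
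$$(\sqrt f-\sqrt g)^2\le\min\Big\{\frac{(f-g)^2}{f},|f-g|\Big\}\le\frac{2(f-g)^2}{f+\omega}+\omega .$$
Consequently,
$$\int_I(\sqrt f-\sqrt g)^2\le\frac{C\omega(f_I^\vartheta+\omega)}{f_I+\omega}+\omega\le C\omega^\vartheta .$$

Let $R:=\lceil T^4\rceil$. Applying Cauchy-Schwarz on $[-R,R]$,
$$\int_{|x|>R}g\le2\int_{|x|>R}g*\varphi_s\le2\int_{|x|>R}f*\varphi_s+2\sqrt{2R}\,\varepsilon\preceq\varepsilon.$$
In particular, the mixing measure of $g$ puts mass at least $1/2$ on $[-R,R]$, so $\log(f/g)\le C(R^2+x^2)$. Now $D(f\|g)$ is the integral of $f\log(f/g)-f+g$. On $[-R,R]$, bound this integrand by $C(1+\log_+(f/g))(\sqrt f-\sqrt g)^2$. Outside, bound it by $Cx^2f+g$. The total is at most $CR^3\omega^\vartheta+\varepsilon^{1-o(1)}$, which proves (iii). ∎

We now show that the projection nearly attains the bound in (i) whenever its multiplier $c$ is as large as the perturbation.

*Theorem 4:* Let $G$ be $G_\tau$ or $\varphi_{\tau^2}$, and let $f=G*\varphi_1$. Let $\mathbb P=\mathbb P_\varepsilon\notin\mathcal G$ be probability measures indexed by a sequence $\varepsilon\to0$. Suppose that $\xi:=(\mathbb P-f)*\varphi_s$ satisfies
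$$\int|\hat\xi(t)|^2e^{st^2/2}\,dt+\int_0^\infty\xi(x)^2e^{x^2/(4v+4\tau^2)}\,dx\preceq\varepsilon^2,\tag{6}$$
and that the multiplier in Lemma 2 satisfies $\varepsilon\preceq c$. Then
$$\|g_{\mathbb P}-f\|_1\ge\varepsilon^{\alpha_\tau+o(1)}.$$

*Proof:* Suppose instead that $\|g_{\mathbb P}-f\|_1\ll\varepsilon^{\alpha_\tau}$ along a subsequence. We will find a point at which both $|r|\ll\varepsilon$ and $|r+c|\ll\varepsilon$, contradicting $\varepsilon\preceq c$.

Put $\rho:=(G_{\mathbb P}-G)*\varphi_v=r+\xi$. Minimality gives $\|r\|_2\le\|\xi\|_2$, and $c\le\|q\|_\infty\le C\|r\|_2$. Hence
$$\|r\|_2+\|\rho\|_2+c+\sup_{\mathbb R}|u'|\preceq\varepsilon .$$
The function $u$ is entire. For $z=x+iy$, set
$$F(z):=\varepsilon^{-1}|u(z)|e^{-y^2/2v},\qquad F_1(z):=\varepsilon^{-1}|u'(z)|e^{-y^2/2v}.$$

*Step 1: $u$ is small far from the real axis.* Let $Y:=(1/v+1/\tau^2)^{-1/2}$. We have $|\hat\rho(t)|\le\|g_{\mathbb P}-f\|_1e^{-st^2/2}$, and $e^{-st^2/2}=\varepsilon^{1-\alpha_\tau}$ at $t=YT/v$. Our supposition therefore provides $y_0\in(0,Y)$ such that $|\hat\rho(t)|\le\varepsilon e^{-\eta t^2}$ for $|t|\ge y_0T/v$. Together with (6), this gives
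$$\int_{|t|\ge t_0}|\hat r|^2\le\varepsilon^2e^{-\eta t_0^2}\qquad\text{for all }t_0\ge y_0T/v.\tag{7}$$
In particular, $\|r'\|_2\preceq\varepsilon$.

The Fourier transform of $x\mapsto e^{-y^2/2v}q(x+iy)$ is $\hat r(t)e^{-v(t+y/v)^2/2}$. By Cauchy-Schwarz and Plancherel,
$$F\preceq1\ \text{ on }\mathbb C,\qquad\|F_1(\cdot+iy)\|_2\preceq1+|y|.\tag{8}$$
Fix $y_1\in(y_0,Y)$. For $|y|\ge y_1T$, split the frequencies at $t_0=y_0|y|/(vy_1)$. For $|t|<t_0$ the Gaussian factor is at most $e^{-\eta y^2}$, and for $|t|\ge t_0$ we use (7). Thus
$$\sup_xF(x+iy)+\|F_1(\cdot+iy)\|_2\le e^{-\eta y^2}\qquad(|y|\ge y_1T).\tag{9}$$

*Step 2: $u$ is small near the bulk of $G$.* Let $m(z):=u(z)e^{-z^2/2\tau^2}$. By (3),
$$\int_{\mathbb R}|m|\le C\int u\,dG=C\int q\,d(G-G_{\mathbb P})=-C\int r\rho\preceq\varepsilon^2 .$$
We also have $|m(z)|=\varepsilon F(z)e^{y^2/2Y^2-x^2/2\tau^2}$. Shifting the contour defining $\hat m(t)$ to $y=-Y^2t$ and using (8) gives a second bound on $\hat m$. Together,
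$$|\hat m(t)|\preceq\min\{\varepsilon^2,\ \varepsilon e^{-Y^2t^2/2}\}.$$
The two bounds agree at $|t|=T/Y$. Splitting the inversion integral there yields
$$|m(z)|+|m'(z)|\preceq\varepsilon^2e^{T|y|/Y}\qquad(|y|\le YT).\tag{10}$$

Rescale by setting $\Psi(\zeta):=2T^{-2}\log F(T\zeta)$. By (8), $\Psi\le o(1)$ on $\mathbb C$. By (10),
$$\Psi(x+iy)\le\frac{x^2}{\tau^2}-\Big(1-\frac{|y|}{Y}\Big)^2+o(1)\qquad(|y|\le Y).\tag{11}$$
Hence $F(T\zeta)\ll1$ locally uniformly on the open rhombus $|x|/\tau+|y|/Y<1$.

The same holds near the vertex $\tau$. To see this, fix a small $d>0$ and let $|\zeta-\tau|\le d^2$. The circle of radius $d$ about $\zeta$ has an arc around its leftmost point, of angle independent of $d$, on which (11) gives $\Psi\le-d/\tau+o(1)$. On the rest of the circle, $\Psi\le o(1)$. Since $\Psi+y^2/v$ is subharmonic,
$$\Psi(\zeta)\le-\eta d+4d^2/v+o(1),$$
with $\eta$ independent of $d$. For small $d$, this is eventually below a negative constant.

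By compactness of $[0,\tau]\cup i[-y_1,y_1]$, there is $b\in(0,y_1)$ such that $F(T\zeta)\ll1$ on a neighborhood of
$$Q:=\{|x|\le b,\ |y|\le y_1\}\cup\{0\le x\le\tau+2b,\ |y|\le b\}.$$
On unit discs centered in $TQ$, the weight $e^{-y^2/2v}$ varies by a factor $e^{O(T)}\preceq1$. Cauchy's estimate therefore gives
$$F+F_1\ll1\quad\text{on }TQ.\tag{12}$$

*Step 3: an entire cutoff function.* Let $\Sigma:=\{|y|\le y_1\}$, and define the disjoint closed sets
$$E_0:=(\Sigma\cap\{x\le-b\})\cup[-b,\tau+b],$$
$$E_1:=(\Sigma\cap\{x\ge b\})\setminus\{x<\tau+2b,\ |y|<b\}.$$
We claim that for each fixed $\lambda>0$ there are entire functions $w=w_\varepsilon$ with
$$|w|\ll1\text{ on }TE_0,\qquad|w-1|\ll1\text{ on }TE_1,\tag{13}$$
$$|w(z)|\le e^{C\lambda(T^2+y^2)}\text{ on }\mathbb C,\qquad w(-j)=0\ \ (j=1,\dots,\lfloor2T^2\rfloor),\tag{14}$$
for small $\varepsilon$, where $C$ does not depend on $\lambda$.

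The map $\chi(\zeta):=\tanh(\zeta/4y_1)$ is bounded, holomorphic and injective on $|y|\le2y_1$, and it tends to $\pm1$ as $x\to\pm\infty$. The closure of $\chi(E_0)$ is a topological disc with an arc attached. The closure of $\chi(E_1)$ is a topological disc disjoint from it. Their union has connected complement, so Runge's theorem [11, Chapter 13] gives a polynomial $p$ with $|p\circ\chi-j|\le1/16$ on $E_j$ for $j=0,1$.

For $a>0$, put
$$W(\zeta):=\int_{\mathbb R}p(\chi(t))\varphi_a(\zeta-t)\,dt.$$
This function is entire and satisfies $|W|\le Ce^{y^2/2a}$. On $\Sigma$, a contour shift gives $W(\zeta)=\int p(\chi(\zeta-t))\varphi_a(t)\,dt$. As $p\circ\chi$ is Lipschitz on $\Sigma$, we can fix $a$ so that $|W-j|\le1/8$ on $E_j$.

We reduce this error with the majority polynomial, a familiar device (see [12]):
$$p_N(z):=\sum_{l=N+1}^{2N+1}\binom{2N+1}{l}z^l(1-z)^{2N+1-l}.$$
It satisfies $p_N(z)+p_N(1-z)=1$ and $|p_N(z)|\le(1+2|z|)^{2N+1}$. For $|z|\le1/8$, it satisfies $|p_N(z)|\le(9/16)^N$. With $N:=\lfloor\lambda T^2\rfloor$, the function $w_0(z):=p_N(W(z/T))$ therefore obeys (13) and the growth bound in (14). Finally, put
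$$w(z):=w_0(z)-\sum_{1\le j\le2T^2}w_0(-j)\frac{\sin\pi(z+j)}{\pi(z+j)}.$$
Since $-j\in TE_0$, the sum is $\ll e^{\pi|y|}$ in modulus. This proves the claim.

*Step 4: testing the optimality conditions.* The exponents in (9) and (12) do not depend on $\lambda$. We fix $\lambda$ small enough for each use of (14) below.

First we show that
$$\Big|\int u'w\,dG\Big|\ll\varepsilon^2.\tag{15}$$
For real $|x|\le(\tau+b)T$, (10) gives $|u'(x)|e^{-x^2/2\tau^2}\preceq\varepsilon^2$, and (13) gives $|w(x)|\ll1$. This handles the Gaussian part of $G$ on that interval. The atoms $-j$ with $j\le2T^2$ contribute zero. The rest of $G$ has mass at most $C\varepsilon^{(1+b/\tau)^2}+C2^{-2T^2}\ll\varepsilon$, while $|u'w|\preceq\varepsilon^{1-2C\lambda}$ on $\mathbb R$. So (15) holds for small $\lambda$.

Next we use the classical inversion formula for Gaussian convolution [13]. Set
$$h(x):=\int(u'w)(x+iy)\varphi_v(y)\,dy.$$
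By (8), (9) and (14), the norm $\|(u'w)(\cdot+iy)\|_2$ is locally bounded in $y$ and integrable against $\varphi_v$. A shift by $iy$ multiplies the Fourier transform by $e^{-ty}$, and $\int e^{-ty}\varphi_v(y)\,dy=e^{vt^2/2}$. Hence $h\in L^2$ and $h*\varphi_v=u'w$. Since $u'=0$ on the support of $G_{\mathbb P}$, (15) becomes
$$\Big|\int h\rho\Big|=\Big|\int u'w\,d(G_{\mathbb P}-G)\Big|\ll\varepsilon^2.\tag{16}$$
Because $|\hat r(t)|\le2e^{-st^2/2}$, the same calculation gives the pointwise identities
$$r(x)+c=\int u(x+iy)\varphi_v(y)\,dy,\qquad r'(x)=\int u'(x+iy)\varphi_v(y)\,dy.\tag{17}$$

Let $\mathbf 1_+$ be the indicator of $\{x\ge bT\}$. By (17) and Minkowski's inequality,
$$\|h-r'\mathbf 1_+\|_2\le C\varepsilon\int\big\|\big(F_1\,|w-\mathbf 1_+|\big)(\cdot+iy)\big\|_2\,dy\ll\varepsilon.$$
To obtain the last estimate, divide the plane into three regions.

- On $|y|>y_1T$, use (9) and (14).
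- On $TQ$, which has diameter $O(T)$, use (12) and (14).
- On $T(\Sigma\setminus Q)$, (13) gives $|w-\mathbf 1_+|\ll1$, and (8) controls $F_1$.

Since $\|\rho\|_2\preceq\varepsilon$, we may replace $h$ by $r'\mathbf 1_+$ in (16). Thus
$$\Big|-\tfrac12r(bT)^2+\int_{bT}^\infty r'\xi\Big|=\Big|\int_{bT}^\infty r'(r+\xi)\Big|\ll\varepsilon^2.$$
We know that $\|r'\|_2\preceq\varepsilon$, and (6) gives $\|\xi\mathbf 1_+\|_2\ll\varepsilon$. It follows that $|r(bT)|\ll\varepsilon$. On the other hand, (17), (9) and (12) give
$$|r(bT)+c|\le C\varepsilon\int F(bT+iy)\,dy\ll\varepsilon.$$
Hence $c\ll\varepsilon$, a contradiction. ∎

## III. Bounds for the M-Estimator in Strong Distances

To apply Theorem 4 to a sample, we show that sampling noise makes the multiplier of order $n^{-1/2-o(1)}$. We also show that the projection has few components, so that it coincides with $g_{\rm emp}$.

*Theorem 5:* Fix $s,\tau,\delta>0$, and let $S$ be drawn from $f=f_\tau$. With probability tending to one, for all $k\ge\log^3n$ we have $g_{\rm emp}=g_{\mathbb P_n}$ and
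$$n^{-\alpha_\tau/2-\delta}\le\|g_{\rm emp}-f\|_1\le n^{-1/(2v)+\delta},\tag{18}$$
$$n^{-\min\{1/2,\,\alpha_\tau\}-\delta}\le H^2(f,g_{\rm emp})\le D(f\|g_{\rm emp})\le n^{-\beta_\tau/2+\delta}.\tag{19}$$
In addition, (2) holds.

Apart from $\delta$, both exponents in (18) tend to $1/(2+2s)$ as $\tau\to\infty$, and both exponents in (19) tend to $1/\max\{2,1+s\}$.

*Proof:* Take $\varepsilon=n^{-1/2}$, so that $T^2=\log n$, and let $\ell:=\lceil T^{3/2}\rceil$. Call an event *likely* if its probability tends to one.

*The noise.* For $\xi=(\mathbb P_n-f)*\varphi_s$ we have $\mathbb E|\hat\xi(t)|^2\le e^{-st^2}/n$. For $x\ge0$,
$$\mathbb E\,\xi(x)^2\le\frac{(f*\varphi_s^2)(x)}{n}\le\frac Cn e^{-x^2/(2v+2\tau^2)}.$$
By Markov's inequality, it is likely that the left side of (6) is at most $(\log n)/n$. It is also likely that $\max_i|X_i|\le2\log n$.

*The multiplier.* Fix $J$ and consider the bounded variables $\psi(X_1+j\ell)$ for $1\le j\le J$. Since $u_0$ vanishes on $\mathbb Z$, their means are
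$$\tfrac12\int u_0(\theta+j\ell)\varphi_{\tau^2}(\theta)\,d\theta=O(e^{-\eta\ell^2}).$$
The product of any two distinct ones is also $O(e^{-\eta\ell^2})$, which is smaller than every power of $1/n$. The atom of $G_\tau$ at $-j\ell$ makes the $j$th second moment at least $2^{-j\ell-1}\int\psi^2\varphi_1=n^{-o(1)}$.

By Lindeberg's theorem, the $J$ standardized sample averages converge jointly to independent standard normal variables. The probability that one of them is below $-1$ tends to $1-\Phi(1)^J$, where $\Phi$ is the standard normal distribution function. Since $J$ is arbitrary, it is likely that
$$\sup_M\Big(-\int\psi(\cdot+M)\,d\mathbb P_n\Big)\ge n^{-1/2}e^{-T^{7/4}}.$$
Using (4) with $A=[-3\log n,3\log n]$, it is likely that
$$c\ge n^{-1/2}e^{-2T^{7/4}}=n^{-1/2-o(1)}.\tag{20}$$
Let $\Omega_n$ be the intersection of the likely events above.

*The number of components.* We count zeros by Jensen's formula, as Polyanskiy and Wu [14] did for the MLE. On $\Omega_n$, for real $|x|\ge3\log n$ we have
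$$u(x)\ge c-(\mathbb P_n*\varphi_{v+s})(x)\ge1/n.$$
Also $|u(z)|\le Ce^{y^2/2v}$ on $\mathbb C$. Jensen's formula at the center $3\log n$, with radii $6\log n$ and $12\log n$, shows that $u$ has at most $C\log^2n$ real zeros. By (3), $g_{\mathbb P_n}\in\mathcal G_k$ for $k\ge\log^3n$ and large $n$. It is then the unique minimizer over $\mathcal G_k$.

*The upper bounds.* On $\Omega_n$ we have $\gamma_K(f,g_{\mathbb P_n})\le2\|\xi\|_2\le2\sqrt{(\log n)/n}$. Lemma 3 gives the upper bounds in (18) and (19).

*The lower bounds.* Suppose that for infinitely many $n$, some sample in $\Omega_n$ violated the lower bound in (18). These samples would contradict Theorem 4. This proves (18). As $\delta$ is arbitrary, it is also likely that $H^2\ge n^{-\alpha_\tau-\delta}$.

It remains to show that $H^2\ge n^{-1/2-\delta}$ is likely. By (3), every atom $\theta$ of $G_{\mathbb P_n}$ satisfies $(\mathbb P_n*\varphi_{v+s})(\theta)\ge c$. Let $B:=\frac{1+\delta}{2}\log_2n$. Then
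$$\sup_{\theta\le-B}(\mathbb P_n*\varphi_{v+s})(\theta)\le\mathbb P_n((-\infty,-B+\ell])+\varphi_{v+s}(\ell).$$
The right side has expectation $n^{-(1+\delta)/2+o(1)}$. By (20) and Markov's inequality, it is likely that all atoms exceed $-B$. In that case $g_{\rm emp}$ gives mass $O(e^{-\ell^2/2})$ to the half-line $I:=(-\infty,-B-\ell]$, whereas $f$ gives it mass $n^{-(1+\delta)/2-o(1)}$. The bound follows from
$$H^2\ge\Big(\sqrt{\textstyle\int_If}-\sqrt{\textstyle\int_Ig_{\rm emp}}\Big)^2.$$

*Proof of (2).* For $k=n$, integrating (1) gives $\mathbb E\gamma_K^2(f,g_{\rm emp})\le C/n$ uniformly over $f\in\mathcal G$. Lemma 3(i) and concavity bound the risk by $Cn^{-1/v}$.

For $k\ge\log^3n$, (18) and Lemma 3(ii) show that the risk at $f_\tau$ is at least $n^{-\alpha_\tau-o(1)}$, uniformly in $k$. For $k<\log^3n$, choose a mixing measure with $k+1$ equal atoms placed sufficiently far apart. Every $g\in\mathcal G_k$ has all its means far from one of these atoms, so $\|g-f\|_2\ge\eta/(k+1)\ge n^{-o(1)}$. The left side of (2) is therefore at least $n^{-\alpha_\tau-o(1)}$ for every $\tau$. Letting $\tau\to\infty$ completes the proof. ∎

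The atoms of $G_\tau$ served to make the multiplier large. Outliers have the same effect, and then the target can be a single Gaussian. Metric projection onto a convex subset of a Hilbert space is nonexpansive, so for samples from any $\mathbb P$ we have $\gamma_K(g_{\mathbb P_n},g_{\mathbb P})\to0$ in probability. By (5) and Scheffé's lemma, the convergence also holds in $L^1$. The next theorem thus describes the asymptotic bias of the estimator with unrestricted $k$.

*Theorem 6:* Let $f=\varphi_{1+\tau^2}$ and $\mathbb P=(1-\varepsilon)f+\varepsilon\delta_{x_\varepsilon}$, where $x_\varepsilon$ is any point with $|x_\varepsilon|\ge\log(1/\varepsilon)$. As $\varepsilon\to0$,
$$\varepsilon^{\alpha_\tau+o(1)}\le\|g_{\mathbb P}-f\|_1\le\varepsilon^{1/v-o(1)}.$$

*Proof:* The upper bound follows from Lemma 3, because $\gamma_K(g_{\mathbb P},f)\le2\gamma_K(\mathbb P,f)\le C\varepsilon$.

For the lower bound, assume by symmetry that $x_\varepsilon<0$. Then $\xi=\varepsilon(\varphi_s(\cdot-x_\varepsilon)-\varphi_{v+\tau^2})$ satisfies (6). Since $\int\psi\varphi_1=u_0(0)=0$ and $\psi\not\equiv0$, there is a point $x_*$ with $\psi(x_*)<0$.

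Apply (4) with $M=x_*-x_\varepsilon$, taking for $A$ the points within $\log(1/\varepsilon)$ of $\{0,x_\varepsilon\}$. The left side is $\varepsilon|\psi(x_*)|+O(\varepsilon^2)$, and the integral over $A^c$ is $O(\varepsilon^2)$. Hence $c\ge\eta\varepsilon/\log(1/\varepsilon)$, and Theorem 4 applies. ∎

The proof of Theorem 4 also indicates where the error lies. Its supposition was used only to control $\hat g_{\mathbb P}-\hat f$ at frequencies of order $T$ and above. At any such frequency the data differ from $\hat f$ by only $O(\varepsilon)$, so the large error there is created by the minimization. The Gaussian kernel charges so little for these frequencies that the minimizer introduces an oscillation in exchange for a slightly better fit elsewhere.

## IV. Conclusion & Discussion

For Gaussian mixtures and a Gaussian kernel, the parametric rate in (1) corresponds to a worst-case squared $L^2$ risk of $n^{-1/(1+s)+o(1)}$. On the targets $f_\tau$, no fixed bandwidth gives a squared Hellinger or KL rate better than $n^{-1/2-o(1)}$, whereas the MLE has squared Hellinger error $n^{-1+o(1)}$ [5]. The $O(\varepsilon)$ robustness in $\gamma_K$ likewise becomes a fractional power of $\varepsilon$ in $L^1$.

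The $L^2$ loss comes from the Gaussian decay of the kernel's Fourier transform. For $K(x,y)=e^{-|x-y|}$, splitting the frequencies at $|t|=T$ as in Lemma 3 gives $\|f-g\|_2\le C\varepsilon\sqrt{\log(1/\varepsilon)}$ whenever $f,g\in\mathcal G$ and $\gamma_K(f,g)\le\varepsilon\le1/2$. This agrees with the results of [8] for the energy distance. Two kernels that satisfy the same bound (1) can therefore differ in accuracy by a power of $n$.

Several questions remain. Our exponents match in the worst case and in the limit $\tau\to\infty$, but we have not determined the exponent for each fixed $\tau$. We have also not treated higher dimensions, a data-dependent $k$ below $\log^3n$, or an uncontaminated Gaussian sample, for which our proof of (20) does not apply.
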